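# Bayesian Generalization Error of Linear Dynamical Systems for Any Number and Length of Training Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear dynamical system with redundant hidden states is a singular learning model. For a one-dimensional system trained on $n$ white-noise sequences of fixed length $T$, Naito and Yamazaki bounded the Bayesian generalization error by $1/(2n)-1/(n\log n)+o(1/(n\log n))$ as $n\to\infty$. Time series data, however, often consist of a few long sequences. This paper proves that the error equals $\{1/4-1/\log(nT)+O(1/\log^2(nT))\}\log(1+1/n)$, uniformly over all $n\ge1$ and $T\ge2$. The corresponding formula is proved for all dimensions of the output, the hidden state and the process noise. It covers learning from a single sequence, and the prior may give weight to unstable systems.

**Keywords:** Linear Dynamical Systems, Bayesian Learning, Singular Models, Dependent Data

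## 1 Introduction

Linear dynamical systems are a standard description of time series driven by hidden states. When the coefficients are known, the Kalman filter [7] estimates the states. Otherwise the coefficients must be learned, often with more hidden states than the data require.

Such a model is *singular*: many parameters give the same distribution, and the usual quadratic approximation of the likelihood fails. Watanabe [15] showed that Bayesian learning in singular models is governed by a learning coefficient $\lambda$ and its multiplicity $m$. These are now known for several static Gaussian models, including probabilistic principal component analysis [3]. For minimal dynamical systems, canonical forms restore regular asymptotics [1], but a system with redundant states is not minimal.

Naito and Yamazaki [9, Theorem 4.1] studied a one-dimensional system learning white noise from $n$ sequences. They obtained the bound

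$$G\le \frac1{2n}-\frac1{n\log n}+o\Big(\frac1{n\log n}\Big)\qquad(n\to\infty)\tag{1}$$

on the generalization error. Their later paper [10] gives asymptotic forms in general dimensions. Higher-order expansions in $1/\log n$ for singular models with independent samples are developed in [16].

The method of [15] fixes the model, and hence the length $T$, and lets $n$ grow. It does not describe a few long sequences, or limits in which $n$ and $T$ grow together. The present paper determines the error in all these regimes by one formula, with its second term and a uniform remainder. This uniformity is our contribution. We have consulted only the abstract of [10], and we claim no priority for the values of $\lambda$ and $m$ at fixed $T$.

Section 2 defines the system. Section 3 defines the error and states the tools that we cite. Section 4 states and proves the main theorem. Section 5 discusses its meaning and its limits.

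## 2 Linear Dynamical Systems

The learning model is

$$z_{t+1}=Az_t+D\xi_t,\qquad x_t=Cz_t+v_t,\qquad z_1=0,\tag{2}$$

where $x_t\in\mathbf R^p$ and $z_t\in\mathbf R^q$. The noises $\xi_t\in\mathbf R^r$ and $v_t\in\mathbf R^p$ are independent and standard normal. The parameter is $w=(A,C,D)$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

The output $x_1$ is pure noise under every parameter, so we drop it and put $X=(x_2,\dots,x_T)$. Define

$$M_k=CA^kD,\qquad \rho(w)=\Big(\sum_{k=0}^{q-1}|M_k|^2\Big)^{1/2}.$$

Then $X=\Gamma\xi+v$, where $\Gamma$ is the block lower triangular Toeplitz matrix with blocks $M_0,\dots,M_{T-2}$. Put

$$S=\Gamma\Gamma^\top,\qquad B=S(I+S)^{-1},$$

so that $0\preceq B\preceq I$. The model $p(X|w)$ is the density of $\mathcal N(0,I+S)$. As in [9], the true distribution $p_0(X)$ is $\mathcal N(0,I)$. Thus

$$\frac{p(X|w)}{p_0(X)}=\det(I-B)^{1/2}\exp\big(\tfrac12X^\top BX\big).\tag{3}$$

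When $A$ has distinct real eigenvalues $a_1<\dots<a_q$, let $U$ be a matrix whose columns are corresponding unit eigenvectors. Let $C_j$ be the $j$th column of $CU$, and let $D_j^\top$ be the $j$th row of $U^{-1}D$. Then

$$M_k=\sum_{j=1}^q a_j^k\,C_jD_j^\top.\tag{4}$$

For fixed $A$, the linear map $(C,D)\mapsto(C_j,D_j)_j$ has Jacobian $|\det U|^{p-r}$.

## 3 Bayesian Learning and the Generalization Error

We assume that the prior density $\varphi$ is continuously differentiable and that, for some $c_0,K_0>0$,

$$\varphi(0)>0,\qquad \varphi(w)+(1+|w|)|\nabla\varphi(w)|\le K_0\,g(w),\qquad g(w)=e^{-c_0|w|^2}.\tag{5}$$

Every nondegenerate normal prior satisfies Eq. 5. So does every compactly supported $C^1$ prior that is positive at the origin.

Let $X_1,\dots,X_n$ be independent sequences drawn from $p_0$. The predictive density $p(X|X^n)$ is the posterior average of $p(X|w)$. The generalization error and the average normalized free energy are

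$$G(n,T)=E\int p_0(X)\log\frac{p_0(X)}{p(X|X^n)}\,dX,\qquad F(n,T)=-E\log\int\prod_{i=1}^n\frac{p(X_i|w)}{p_0(X_i)}\,\varphi(w)\,dw.$$

They satisfy $G(n,T)=F(n+1,T)-F(n,T)$.

For a fixed model, the method of [15] gives $F=\lambda\log n-(m-1)\log\log n+O(1)$. The $O(1)$ term may depend on $T$, and it is too large to permit taking differences. We therefore estimate $G$ directly, using three published facts.

**Fact 1** (Laurent and Massart [8]). If $X$ is a standard normal vector, $M\succeq0$ and $y\ge1$, then $\Pr(|X^\top MX-\operatorname{tr}M|>y|M|)\le2e^{-cy}$ for an absolute constant $c>0$.

**Fact 2** (Warren [14]; Pollack and Roy [11]). A list of $j$ real polynomials of degree at most $k\ge1$ in $a$ variables takes at most $(K_a\,jk)^a$ sign patterns in $\{-,0,+\}^j$.

**Fact 3** (Carbery and Wright [2]). If $f$ is a nonzero polynomial of degree at most $k$ in independent normal variables, then $\Pr(|f|\le x(Ef^2)^{1/2})\le K_k\,x^{1/k}$ for $x>0$.

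## 4 Analysis of the Generalization Error

### 4.1 Main theorem

Put

$$\lambda=\frac{q\min(p,r)}4,\qquad m=\begin{cases}q+1&(p=r),\\1&(p\ne r).\end{cases}$$

**Theorem 4.1** *Let the learning model be Eq. 2, let the true distribution be $p_0$, and let the prior satisfy Eq. 5. There are constants $K,\delta>0$, depending only on $p,q,r$ and $\varphi$, such that for every $n\ge1$ and every $T\ge q+1$,*

$$G(n,T)=\Big(\lambda-\frac{m-1}{\log(nT)}+R_{n,T}\Big)\log\Big(1+\frac1n\Big),\tag{6}$$

*where*

$$|R_{n,T}|\le\begin{cases}K/\log^2(nT)&(p=r),\\K(nT)^{-\delta}&(p\ne r).\end{cases}$$

The setting of Eq. 1 is $p=q=r=1$, for which $\lambda=1/4$ and $m=2$.

The proof adds the test sequence gradually to the training data. Section 4.2 gives an exact identity for the combined contribution of all the sequences. Sections 4.3–4.5 evaluate that contribution, and Section 4.6 finds the share of the test sequence.

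Throughout,

$$N=nT,\qquad \varepsilon=N^{-1/4},\qquad L=\log(1/\varepsilon),\qquad V=\varepsilon^{4\lambda}L^{m-1}.$$

The positive constants $K,c,\delta$, and those in $O(\cdot)$, depend only on $p,q,r,\varphi$ and may change from line to line. The letter $P$ denotes a factor of the form $K(1+|w|)^K$. We may assume that $N$ is large, because only finitely many pairs $(n,T)$ have $N$ below a given bound, and $G$ is finite for each.

### 4.2 An exact identity

Let $X_1,\dots,X_{n+1}$ be independent with density $p_0$. For $s\in[0,1]$, put $s_1=\dots=s_n=1$ and $s_{n+1}=s$. Define

$$B_i=s_iS(I+s_iS)^{-1},\qquad \Lambda(w)=\prod_{i=1}^{n+1}\det(I-B_i)^{1/2}e^{X_i^\top B_iX_i/2},\qquad Z=\int\Lambda\varphi\,dw.$$

Write $\langle u\rangle=Z^{-1}\int u\Lambda\varphi\,dw$ for the posterior average, and put

$$h(w)=E[\Lambda(w)/Z],\qquad J_i=E|\langle B_i\rangle X_i|^2,\qquad \Theta=nJ_1+J_{n+1}.$$

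The product $\varphi h$ is the expected posterior density. The function $h$ depends on $w$ only through the matrices $M_k$. All estimates below are uniform in $s$.

The first identity of the next lemma is a form of de Bruijn's identity [6]. Integral representations of predictive risk of this kind are due to George, Liang and Xu [4].

**Lemma 4.1** *We have*

$$G(n,T)=\int_0^1J_{n+1}\frac{ds}{2s},\tag{7}$$

$$\Theta=pq+\int(C\cdot\nabla_C\varphi)\,h\,dw=qr+\int(D\cdot\nabla_D\varphi)\,h\,dw.\tag{8}$$

**Proof:** Put $\psi_i=X_i^\top(B_i-B_i^2)X_i-\operatorname{tr}B_i$. Since $S$ is homogeneous of degree two in each of $C$ and $D$,

$$2s\,\partial_s\log\Lambda=\psi_{n+1},\qquad C\cdot\nabla_C\log\Lambda=D\cdot\nabla_D\log\Lambda=\sum_i\psi_i.$$

Gaussian integration by parts for the vector field $X_i\mapsto\langle B_i\rangle X_i$ gives

$$E\,X_i^\top\langle B_i\rangle X_i=E\big[\operatorname{tr}\langle B_i\rangle+X_i^\top(\langle B_i^2\rangle-\langle B_i\rangle^2)X_i\big].$$

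That is, $E\langle\psi_i\rangle=-J_i$. Hence $-E\log Z$ has derivative $J_{n+1}/(2s)$ for $s>0$. It is continuous on $[0,1]$, with end values $F(n,T)$ and $F(n+1,T)$. This proves Eq. 7.

Integration by parts in $C$ gives

$$\Big\langle\sum_i\psi_i\Big\rangle=-pq-Z^{-1}\int(C\cdot\nabla_C\varphi)\Lambda\,dw.$$

Taking expectations proves the first equality in Eq. 8. The same argument applies to $D$.

These operations are justified by Eq. 5, the bound $0\preceq B_i\preceq I$, and

$$\det(I+S)^{-(n+1)/2}\le\Lambda\le\exp\Big(\tfrac12\sum_i|X_i|^2\Big).$$

**End of Proof**

### 4.3 The expected posterior distribution

Put $b=(p+r)q+1$ and define the measure

$$\nu(dw)=V^{-1}(1+\rho/\varepsilon)^{-b}g(w)\,dw.$$

It depends on $n$ and $T$ only through $N$. We show that it dominates the expected posterior.

Choose $\omega>0$ such that $\varphi\ge\varphi(0)/2$ for $|w|\le\omega$, and let

$$W_0=\Big\{w:\ |w|\le\omega,\quad \varepsilon\le|M_0|\le4\varepsilon,\quad \sum_{k\ge1}|M_k|\le\varepsilon/2\Big\}.$$

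A bar denotes the uniform average over $W_0$. Put

$$Q=\frac12\sum_{i=1}^{n+1}(X_i^\top\bar B_iX_i-\operatorname{tr}\bar B_i).$$

**Lemma 4.2** *We have $Z\ge cVe^Q$ and*

$$E[\Lambda(w)e^{-Q}]\le K\det(I+c\varepsilon^2S)^{-n/2}\le K(1+\rho/\varepsilon)^{-b}.\tag{9}$$

*Consequently,*

$$h\le KV^{-1}(1+c\varepsilon^2\|S\|)^{-1/2},\qquad gh\,dw\le K\nu(dw).\tag{10}$$

**Proof:** We first show that $W_0$ has volume at least $cV$. Restrict $A$ to a small ball around a small diagonal matrix with distinct entries, so that $|a_j|\le1/10$ and $U^{-1}$ is bounded. Impose

$$|C_j|,|D_j|\le c,\qquad 2\varepsilon\le|C_1||D_1|\le3\varepsilon,\qquad |C_j||D_j|\le\varepsilon/q\quad(j\ge2).$$

By Eq. 4 these parameters lie in $W_0$. In polar coordinates, each pair $(C_j,D_j)$ contributes volume at least $c\varepsilon^{\min(p,r)}$, with an extra factor $L$ if $p=r$.

On $W_0$ we have $\|S\|\le(\sum_k|M_k|)^2\le25\varepsilon^2$. Therefore

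$$\sum_i|B_i|^2\le K,\qquad \sum_i\{\log\det(I-B_i)+\operatorname{tr}B_i\}\ge-K\qquad\text{on }W_0.\tag{11}$$

Restricting the integral to $W_0$ and applying Jensen's inequality, as in [5], gives $Z\ge cVe^Q$.

Next, $W_0$ is invariant under $C\mapsto OC$ for orthogonal $O$. For uniformly distributed $O$, we have $E_O|M_k^\top O^\top y|^2=|M_k|^2|y|^2/p$. Split $\Gamma$ into its block diagonals and use the triangle inequality in $L^2(dO)$. For $w\in W_0$ and any vector $x$, this gives

$$\big(E_O|\Gamma(A,OC,D)^\top x|^2\big)^{1/2}\ge\Big(|M_0|-\sum_{k\ge1}|M_k|\Big)\frac{|x|}{\sqrt p}\ge\frac{\varepsilon|x|}{2\sqrt p}.$$

Since $B\succeq S/2$ on $W_0$, it follows that $\bar B\succeq c\varepsilon^2I$.

A Gaussian integral now yields

$$E[\Lambda(w)e^{-Q}]=\prod_i e^{\operatorname{tr}\bar B_i/2}\det(I+\bar B_i)^{-1/2}\det\big(I+s_i(I+\bar B_i)^{-1}\bar B_iS\big)^{-1/2}.$$

The product of the first two factors over $i$ is at most $\exp(\sum_i|\bar B_i|^2/4)\le K$. The last factor is at most $\det(I+c\varepsilon^2S)^{-1/2}$ for $i\le n$, and at most $1$ for $i=n+1$. This proves the first inequality in Eq. 9.

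For the second, regard $I+\eta S$ as the covariance of $\sqrt\eta\,\Gamma\xi+v$. Divide time into $\lfloor(T-1)/q\rfloor\ge T/(2q)$ consecutive groups of length $q$ and a remainder. The determinant is the product of the determinants of the successive conditional covariances.

Conditioning also on the noises of earlier groups can only reduce these covariances. For a full group it leaves $I+\eta\Gamma_q\Gamma_q^\top$, where $\Gamma_q$ consists of the leading $q\times q$ blocks of $\Gamma$. This matrix has determinant at least $1+\eta\rho^2$. The remainder contributes at least $1$. Taking $\eta=c\varepsilon^2$ and using Bernoulli's inequality, we obtain, for large $N$,

$$\det(I+c\varepsilon^2S)^{n/2}\ge\Big(1+\frac{c(\rho/\varepsilon)^2}{N}\Big)^{N/(4q)}\ge c(1+\rho/\varepsilon)^b.$$

Finally, Eq. 10 follows from $h\le KV^{-1}E[\Lambda e^{-Q}]$.

**End of Proof**

### 4.4 Volume near the singularities

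In terms of the complex eigenvalues $a_i$ of $A$, define

$$f(A)=\prod_{i<j}(a_i-a_j)^2\prod_{i,j}(1-a_ia_j).$$

This is a polynomial in the entries of $A$. Let $\mathcal C$ be the set of parameters for which $A$ has a nonreal eigenvalue.

**Lemma 4.3** *There is $\delta>0$ such that the following hold.*

*(a) For each fixed factor $P$, $\ \int P(1+\rho/\varepsilon)(1+|f(A)|^{-\delta})\,d\nu\le K$.*

*(b) If $p<r$, then $\int|C|\,d\nu\le K\varepsilon^{1/2}$. If $p>r$, then $\int|D|\,d\nu\le K\varepsilon^{1/2}$.*

*(c) If $p=r$, then $\nu(\mathcal C)\le K/L$ and $\int_{\mathcal C}|C|\,d\nu\le K/L^2$.*

**Proof:** The map $(A,C,D)\mapsto(A^\top,D^\top,C^\top)$ exchanges $p$ and $r$ and preserves $\rho$, $f$ and $g$. We may therefore assume $p\le r$. We use a pivoted version of the controllability staircase form [13]. Its distribution is found as in the reduction of Gaussian matrices in [12].

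*Step 1: an adapted basis.* Start with $Y_1=D$. For $j=1,\dots,q$, write the longest column of $Y_j$ as $\gamma_je_j$, with $|e_j|=1$. Replace that column by $\gamma_jAe_j$, and project all columns onto the orthogonal complement of $e_1,\dots,e_j$. Call the result $Y_{j+1}$. For almost every $(A,D)$, all $\gamma_j$ are positive and $(e_j)$ is an orthonormal basis. Put

$$\beta_1=\gamma_1,\qquad \beta_j=\gamma_j/\gamma_{j-1}\quad(2\le j\le q),\qquad \beta_0=\varepsilon/\gamma_q.$$

Since $\beta_j\le\max(1,\|A\|)$ for $j\ge2$, we have $\gamma_j\le P\gamma_i$ whenever $i\le j$.

Consider the seminorm $|y|_*=\sum_{k<q}|CA^ky|$. The Cayley–Hamilton theorem gives $|Ay|_*\le P|y|_*$. The columns of $D$ have seminorm at most $K\rho$. Each projection subtracts multiples of the vectors $\gamma_ie_i$, $i\le j$, with coefficients bounded by $P$. By induction, every column of every $Y_j$ has seminorm at most $P\rho$. Hence

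$$\gamma_j|Ce_j|\le P\rho,\qquad |C|\le P(1+\rho/\varepsilon)\min(1,\beta_0).\tag{12}$$

*Step 2: its distribution.* Give $w$ the isotropic normal distribution with density proportional to $g^{1/2}$, and write $E_*$ for its expectation. Reveal $D,Ae_1,Ae_2,\dots$ in turn. The vector $e_j$ is determined by the past and is orthogonal to the earlier $e_i$. Thus $Ae_j$ is a fresh isotropic normal vector.

The components of $Ae_j$ along $e_1,\dots,e_j$ are discarded by the construction. Therefore the entries of $\hat A=(e_i^\top Ae_j)_{ij}$ on and above the diagonal are i.i.d. normal, independent of $\beta$ and of the entries below the diagonal. Also, $|\hat A_{ij}|\le\beta_{j+1}$ for $i>j$.

The density of $(\beta_1,\dots,\beta_q)$ is at most

$$K\prod_{j=1}^q\beta_j^{r(q-j+1)-1}e^{-c\beta_j^2}.\tag{13}$$

To see this, write $Y=Y_j/\gamma_{j-1}$, with $\gamma_0=1$, in orthonormal coordinates of the remaining space of dimension $k=q-j+1$. Suppose that the joint law of $(\beta_1,\dots,\beta_{j-1},Y)$ is dominated by the first $j-1$ factors of Eq. 13 times $Ke^{-c|Y|^2}dY$. This is true for $j=1$.

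Write the longest column of $Y$ as $\beta_je$ and the others as $\beta_jy_i$, with $|e|=1$ and $|y_i|\le1$. Then

$$e^{-c|Y|^2}dY\le e^{-c\beta_j^2}\beta_j^{kr-1}d\beta_j\,de\prod_i dy_i.$$

The next normalized matrix consists of a fresh normal column and the projections of the $y_i$. For each $e$, the projection of Lebesgue measure on the unit ball has bounded density and bounded support. This completes the induction.

*Step 3: integration over $C$.* By Eq. 12,

$$(1+\rho/\varepsilon)^{1-b}\le P\prod_j(1+\gamma_j|Ce_j|/\varepsilon)^{-p-1}.$$

Given $(A,D)$, the vectors $Ce_j$ are independent and normal. The $j$th factor has expectation at most $K\min(1,\varepsilon/\gamma_j)^p$. Moreover, $Pg\le Kg^{1/2}$ and

$$\prod_j\gamma_j=\prod_j\beta_j^{q-j+1},\qquad \prod_j\min(\gamma_j,\varepsilon)^p\le\varepsilon^{pq}\min(1,\beta_0^{-1}).$$

For any function $u(A,D)\ge0$, Eq. 13 now gives

$$\int P(1+\rho/\varepsilon)u\,d\nu\le\frac K{L^{m-1}}\int E_*[u|\beta]\min(1,\beta_0^{-1})\prod_{j=1}^q\beta_j^{(r-p)(q-j+1)}e^{-c\beta_j^2}\frac{d\beta_j}{\beta_j}.\tag{14}$$

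If $p<r$, the right side is bounded for $u=1$. It is $O(\varepsilon^{1/2})$ for $u=\beta_0^{1/2}=\varepsilon^{1/2}\prod_{j\ge1}\beta_j^{-1/2}$. With Eq. 12, this proves (b).

If $p=r$, put $y_j=-\log\beta_j$, so that $y_0+\dots+y_q=L$. For $u=1$, the last integral in Eq. 14 is at most $K\chi^{*(q+1)}(L)$, where $\chi(y)=\min(1,e^y)$ and $*$ denotes convolution. Since $\chi=(e^y1_{y<0})*1_{y>0}$,

$$\chi^{*j}(y)\le K(1+|y|)^{j-1}.$$

Inserting a factor $\min(1,\beta_j)^\delta$, with $\delta\le1$, replaces one copy of $\chi$ by a function bounded by $e^{-\delta|y|}$. Consequently, if $E_*[u|\beta]$ is bounded by a constant times $k$ such factors with distinct indices, where $0\le k\le q$, then

$$\int P(1+\rho/\varepsilon)u\,d\nu\le KL^{-k}.\tag{15}$$

*Step 4: the eigenvalues.* Fix the off-diagonal entries of $\hat A$. As a polynomial in the diagonal entries, $f(A)=f(\hat A)$ has top-degree part

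$$\pm\prod_{i<j}(\hat A_{ii}-\hat A_{jj})^2\prod_i\hat A_{ii}^{2q}.$$

This does not depend on the fixed entries. By equivalence of norms on polynomials of bounded degree, the conditional second moment of $f$ is at least $c$. Fact 3 gives $E_*[|f|^{-\delta}|\beta]\le K$ for small $\delta$. Step 3 then proves (a).

For (c), assume $q\ge2$, since otherwise $\mathcal C$ is empty. Let $t=\max_{j\ge2}\beta_j^{1/q}$, and suppose $t\le1$. A diagonal similarity multiplies $\hat A_{ij}$ by $t^{j-i}$. The resulting Gershgorin discs have centers $\hat A_{ii}$ and radii at most $qt(1+\max_{i<j}|\hat A_{ij}|)$.

If the discs are disjoint, each contains exactly one eigenvalue, which is real by conjugation symmetry. Given $\beta$, two discs meet with probability at most $Kt$. Hence, for all $\beta$,

$$E_*[1_{\mathcal C}|\beta]\le K\sum_{j=2}^q\min(1,\beta_j)^{1/q}.$$

Eq. 15 with $k=1$ gives the first claim of (c). Eq. 12 supplies the further factor $\min(1,\beta_0)$, so $k=2$ gives the second.

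**End of Proof**

### 4.5 The contribution of all sequences

**Lemma 4.4** *If $p\ne r$, then $\Theta=4\lambda+O(\varepsilon^{1/2})$. If $p=r$, then $\Theta=4\lambda-q/L+O(L^{-2})$.*

**Proof:** For $p\neq r$, combine Eqs. 5, 8 and 10 with Lemma 4.3(b).

Let $p=r$. Since $\int\varphi h\,dw=1$, it suffices to prove

$$\int\Big(C\cdot\nabla_C\varphi+\frac qL\varphi\Big)h\,dw=O(L^{-2}).\tag{16}$$

The set $\mathcal C$ contributes $O(L^{-2})$ by Lemma 4.3(c). Almost everywhere outside it we can use the coordinates of Eq. 4, whose Jacobian is now $1$. Define

$$\Delta=1+\log\|U^{-1}\|+\max_j\Big|\log\frac{|C_j||D_j|}{\varepsilon}\Big|\ \ge1.$$

*Step 1: the tail of $\Delta$.* We claim that

$$\nu(w\notin\mathcal C,\ \Delta>y)\le Ke^{-cy}.\tag{17}$$

Let $R\ge2$. By Lemma 4.3(a), outside a set of $\nu$-measure $KR^{-\delta}$ we have $|w|\le R$, $\rho\le R\varepsilon$ and $|f(A)|\ge1/R$. The eigenvalue gaps are then at least $R^{-K}$.

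The $j$th spectral projector is $\prod_{i\ne j}(A-a_iI)/(a_j-a_i)$. Its norm equals the norm of the $j$th row of $U^{-1}$. Multiplying it by $C$ on the left and $D$ on the right gives $C_jD_j^\top$. Hence

$$\|U^{-1}\|,\ |C_j|,\ |D_j|\le R^K,\qquad |C_j||D_j|\le R^K\varepsilon.$$

Take $R=e^{cy}$ with $c$ small and $y$ large. Then $\Delta>y$ forces $|C_j||D_j|\le\varepsilon e^{-y/2}$ for some $j$.

The pairs with $|C_j|,|D_j|\le R^K$ and $|C_j||D_j|\le x$ have volume at most $Kx^p(1+\log_+(R^{2K}/x))$. The parameters in question therefore have total volume at most $KR^Ke^{-y/2}\varepsilon^{pq}(L+y)^q$. Dividing by $V=\varepsilon^{pq}L^q$ proves Eq. 17.

*Step 2: orbits.* The group $\mathbf R^q$ acts by

$$(C_j,D_j)\mapsto(e^{-t_j}C_j,\ e^{t_j}D_j).$$

It preserves $A$ and all $M_k$, and hence $h$ and $\rho$. It also preserves $\Delta$. On each orbit, let $t=0$ be the point where $|C_j|=|D_j|$ for all $j$. Polar coordinates show that Lebesgue measure is the product of $dt$ and a measure on the set of orbits.

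By Eq. 17, orbits with $\Delta>cL$ contribute $O(N^{-\delta})$ to Eq. 16. Fix an orbit with $\Delta\le cL$, where $c$ is small. Put $\varphi_0=\varphi(A,0,0)$ and $g_0=g(A,0,0)$.

Write $t=\theta+\tau(1,\dots,1)$, with $\theta_q=0$. The product $x=|C||D|$ depends only on $\theta$. At $t=0$, every $|C_j|$ and $|D_j|$ equals $\varepsilon^{1/2}e^{O(\Delta)}$. Thus

$$\log x=-L+\operatorname{osc}\theta+O(\Delta),\qquad \operatorname{osc}\theta=\max_j\theta_j-\min_j\theta_j.\tag{18}$$

*Step 3: integration over $\tau$.* We claim that

$$\int\varphi\,d\tau=\varphi_0\log_+(1/x)+O\big(g_0\min(1,1/x)\big),\tag{19}$$

$$-\int C\cdot\nabla_C\varphi\,d\tau=\varphi_0\,1_{x<1}+O\big(g_0\min(x,1/x)^{1/2}\big).\tag{20}$$

Shift $\tau$ so that $|C|=\sqrt x\,e^{-\tau}$ and $|D|=\sqrt x\,e^\tau$. For $x\ge1$, both integrands are bounded by $Kg_0e^{-2c_0x\cosh2\tau}$, which proves the claim.

Let $x<1$. On $|\tau|\le\frac12\log(1/x)$, use $|\varphi-\varphi_0|\le Kg_0(|C|+|D|)$. Outside this interval, use $\varphi\le Kg$. Both errors integrate to $O(g_0)$, which proves Eq. 19.

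In Eq. 20, the half-line $\tau>0$ contributes $O(g_0\sqrt x)$. On $\tau<0$, use

$$-C\cdot\nabla_C\varphi=\frac{d\varphi}{d\tau}-D\cdot\nabla_D\varphi.$$

The integral over this half-line is $\varphi|_{\tau=0}+O(g_0\sqrt x)=\varphi_0+O(g_0\sqrt x)$.

*Step 4: integration over $\theta$.* For $y>0$, the set $\{\operatorname{osc}\theta\le y\}$ has volume $qy^{q-1}$, as one sees by specifying the smallest coordinate. Eqs. 18–20 give

$$\int\varphi\,dt=\varphi_0L^q+O(g_0\Delta L^{q-1}),\qquad -\int C\cdot\nabla_C\varphi\,dt=q\varphi_0L^{q-1}+O(g_0\Delta L^{q-2}).$$

For $q=1$ there is no integration over $\theta$, and the same formulas hold because $x\le\varepsilon^{1/2}$.

On the cube $\max_j|t_j|\le L/4$ we have $|C|,|D|\le1$, so $\int g\,dt\ge cg_0L^q$. The leading terms above cancel in the combination of Eq. 16, leaving

$$\Big|\int\Big(C\cdot\nabla_C\varphi+\frac qL\varphi\Big)dt\Big|\le\frac{K\Delta}{L^2}\int g\,dt.$$

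Multiply by $h$ and integrate over the orbits. By Eqs. 10 and 17, the result is at most $KL^{-2}\int_{\mathcal C^c}\Delta\,d\nu=O(L^{-2})$.

**End of Proof**

### 4.6 The share of the test sequence

**Lemma 4.5** *We have*

$$\int_0^1|J_{n+1}-s^2J_1|\frac{ds}s\le\frac{KN^{-\delta}}n.$$

**Proof:** Fix $s$ and put $\ell=\log^2N$.

*Step 1: a uniform deviation bound.* We claim that, on an event $\mathcal E$ of probability at least $1-Ke^{-c\ell}$,

$$\Big|\sum_{i\in\mathcal I}(X_i^\top MX_i-\operatorname{tr}M)\Big|\le\ell\sqrt{\#\mathcal I}\,|M|+N^{-5}.\tag{21}$$

Here $\mathcal I$ is any of $\{1\}$, $\{n+1\}$ and $\{1,\dots,n\}$, and $M$ is any of $B,B^2,B_{n+1},B_{n+1}^2$ at any parameter $w$.

The entries of these matrices lie in $[-1,1]$. They are ratios of polynomials in $w$ of degree at most $KN^2$, with positive denominators. Compare every entry with every multiple of $N^{-10}$ in $[-1,1]$. By Fact 2 there are at most $N^K$ outcomes. Choosing one matrix for each outcome gives a finite family that approximates every $M$ entrywise within $N^{-10}$.

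Apply Fact 1 to this family, using block diagonal matrices for the sums. Include in $\mathcal E$ the condition $\sum_i|X_i|^2\le N^2$. The approximation error is then at most $N^{-5}$, which proves Eq. 21.

*Step 2: localization.* Call $w$ *near* if $\sqrt n|B|\le4\ell$, and *far* otherwise. We have $\log\det(I-B_i)+\operatorname{tr}B_i\le-|B_i|^2/2$. With $y=\sqrt n|B|$, it follows that on $\mathcal E$,

$$\log\Lambda\le\frac{\ell y}2-\frac{y^2}4+\frac{\ell^2}4+1.$$

This is at most $-\ell^2$ for far $w$. By Eqs. 11 and 21, $Q\ge-K\ell$ on $\mathcal E$, so $Z\ge cVe^{-K\ell}$ there. Therefore

$$E\langle1_{\rm far}\rangle\le Ke^{-c\ell}.\tag{22}$$

*Step 3: the operator norm.* We show that

$$E\langle\|B\|\rangle=\int\|B\|\varphi h\,dw\le KN^{-\delta}.\tag{23}$$

For $n\ge\sqrt N$, this follows from Eq. 22. Otherwise $T>\sqrt N$. Put $\eta=N^{-1/(8q)}$ and split the integral according to the spectral radius $\sigma$ of $A$.

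Suppose $\sigma\le1-\eta$. By the Cayley–Hamilton theorem, $\det(I-zA)\sum_kz^kM_k$ is a polynomial of degree less than $q$ with coefficients $O(\rho)$. The coefficients of $1/\det(I-zA)$ have absolute sum at most $\eta^{-q}$. Thus

$$\|B\|\le\|\Gamma\|\le\sum_k|M_k|\le K\eta^{-q}\rho.$$

By Eq. 10 and Lemma 4.3(a), this region contributes $O(\eta^{-q}\varepsilon)=O(N^{-1/8})$.

Suppose $|\sigma-1|<\eta$. One factor of $f(A)$ is $1-\sigma^2$, so $|f(A)|\le P\eta$. This region contributes at most $K\int(P\eta/|f|)^\delta d\nu=O(\eta^\delta)$.

Suppose $\sigma\ge1+\eta$. Then $\|A^{T-2}\|\ge(1+\eta)^{T-2}\ge\exp(2N^{1/4})$. For fixed $A$, under the normal distribution proportional to $g$,

$$\Pr\big(\|CA^{T-2}D\|\le x\|A^{T-2}\|\big)\le K\sqrt x.$$

Indeed, except with probability $K\sqrt x$, the first column of $D$ has a component of size at least $\sqrt x$ along a top right singular vector of $A^{T-2}$. Apply the same bound to the first row of $C$ and the image of that column.

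Taking $x=\exp(-N^{1/4})$, we get $\|S\|\ge\exp(2N^{1/4})$ in this region, except on a set of prior mass $K\exp(-N^{1/4}/2)$. The first bound in Eq. 10 shows that the whole region contributes $O(\exp(-cN^{1/4}))$. This proves Eq. 23.

*Step 4: comparison.* Let $w,w',w''$ be independent posterior draws, and mark their matrices by primes. The gradient in $X_i$ of the logarithm of the posterior density is $(B_i-\langle B_i\rangle)X_i$. Gaussian integration by parts therefore gives

$$J_i-E|\langle B_i\rangle|^2=E\big\langle X_i^\top B_iB_i'(B_i+B_i'-2B_i'')X_i\big\rangle.\tag{24}$$

Let $i\in\{1,n+1\}$, and note that $0\preceq B_i\preceq B$. On $\mathcal E$, Eq. 21 gives $|B_iX_i|^2\le K\ell^3/n$ for near $w$. If all three draws are near, the integrand in Eq. 24 is thus at most $K\ell^3\|B'\|/n$ in absolute value.

The remaining cases have probability at most $Ke^{-c\ell}$, and there the integrand is bounded by $4|X_i|^2$. By Eq. 23 and the Cauchy–Schwarz inequality,

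$$J_i=E|\langle B_i\rangle|^2+O(N^{-\delta}/n).\tag{25}$$

The matrices $B$ and $B_{n+1}$ have common eigenvectors. An eigenvalue $\mu$ of $B$ corresponds to the eigenvalue $s\mu/(1-\mu+s\mu)$ of $B_{n+1}$, which lies between $s\mu$ and $s\mu+\mu^2$. Hence $|B_{n+1}-sB|\le\|B\|\,|B|$, and

$$|\operatorname{tr}(B_{n+1}B_{n+1}')-s^2\operatorname{tr}(BB')|\le(\|B\|+\|B'\|)\,|B|\,|B'|.$$

Average this inequality and use Eqs. 22, 23 and 25. We obtain

$$|J_{n+1}-s^2J_1|\le KN^{-\delta}/n.\tag{26}$$

*Step 5: small $s$.* Since $\|B_{n+1}\|\le\sqrt{s\|S\|}$, Eq. 10 gives $E\langle\|B_{n+1}\|\rangle\le N^K\sqrt s$. The Cauchy–Schwarz inequality then gives $J_{n+1}\le N^Ks^{1/4}$. Also $J_1\le pN$.

For a sufficiently large constant $k$, the interval $0<s<N^{-k}$ therefore contributes $O(N^{-2})$ to the integral in the lemma. On the remaining interval we use Eq. 26. The resulting factor $k\log N$ is absorbed by reducing $\delta$.

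**End of Proof**

### 4.7 Proof of the theorem and a corollary

**Proof of Theorem 4.1:** The definition $\Theta=nJ_1+J_{n+1}$ gives

$$J_{n+1}=\frac{s^2}{n+s^2}\Theta+\frac n{n+s^2}(J_{n+1}-s^2J_1).$$

By Eq. 7 and Lemma 4.5,

$$G(n,T)=\int_0^1\Theta\,\frac{s\,ds}{2(n+s^2)}+O(N^{-\delta}/n).$$

The weight in this integral has total mass $\frac14\log(1+1/n)\ge(\log2)/(4n)$. Substituting Lemma 4.4 and $4L=\log N$ gives Eq. 6.

**End of Proof**

The same lemmas determine the free energy and the error in estimating the hidden signal $Cz_t$, whose true value is zero. Let $\hat y_t^i$ be the posterior mean of this signal in the $i$th sequence, given all $n$ training sequences.

**Corollary 4.1** *Under the assumptions of Theorem 4.1, uniformly in $n\ge1$ and $T\ge q+1$,*

$$F(n,T)=\lambda\log(nT)-(m-1)\log\log(nT)+O(1),\tag{27}$$

$$E\sum_{i=1}^n\sum_{t=1}^T|\hat y_t^i|^2=4\lambda-\frac{4(m-1)}{\log(nT)}+O\Big(\frac1{\log^2(nT)}\Big).\tag{28}$$

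**Proof:** Take $s=0$, so that $F(n,T)=-E\log Z$. Since $EQ=0$, Lemma 4.2 gives $E\log Z\ge\log V-K$. Conversely, Jensen's inequality, Eq. 9 and Lemma 4.3(a) give

$$E\log Z\le\log E[Ze^{-Q}]\le\log V+K.$$

This proves Eq. 27. Given $w$, the conditional mean of the signal in sequence $i$ is $BX_i$. The left side of Eq. 28 is therefore $\Theta$ at $s=0$, and Lemma 4.4 applies.

**End of Proof**

## 5 Discussions and Conclusions

We first compare Theorem 4.1 with Eq. 1. In one dimension, with any fixed $T\ge2$,

$$G(n,T)=\frac1{4n}-\frac1{n\log n}+O\Big(\frac1{n\log^2n}\Big).$$

The leading term is half of that in Eq. 1. The covariance $S$ is quadratic in $CD$, so the Kullback information vanishes to fourth order in $CD$, whereas the argument in [9] uses only second order.

When $T$ grows, the fixed-length formula changes in two ways. The factor $1/n$ becomes $\log(1+1/n)$, so a single training sequence gives $G(1,T)\to\lambda\log2$. The logarithmic correction involves the total number $nT$ of observations, so for $T=n^\alpha$ it is smaller by the factor $1+\alpha$. By the chain rule for Kullback information, Eq. 27 with $n=1$ also gives the cumulative error of one-step Bayesian prediction along a single trajectory.

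We next consider the hidden states. Naito and Yamazaki [9] observed that redundant states may be estimated to move arbitrarily. Eq. 28 shows that their estimated effect on the output is nevertheless small: its expected energy, summed over all $nT$ observations, tends to $q\min(p,r)$. For a centered isotropic normal prior, both integrals in Eq. 8 are negative. The expected energy is then at most $q\min(p,r)$ for every $n$ and $T$.

The theorem keeps two assumptions of [9, Theorem 4.1]: the true process is white noise, and $z_1=0$. It also requires $T\ge q+1$, which in one dimension excludes only the trivial case $T=1$. We have not proved uniform results for an unknown initial state or for a true system with hidden states, and the constants $K$ and $\delta$ are not optimized.

Within this setting, one formula gives the Bayesian generalization error in every dimension. Its relative accuracy depends only on the total number of observations, however they are divided into sequences.
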